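# A Short Convergence Proof for Gallager's Routing Algorithm with Smooth Convex Costs in Node-based Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Kurose, Liu and Towsley extended Gallager's distributed routing algorithm to joint resource allocation and routing in node-based wireless networks, where the cost need not be a sum of link costs. Their main theorem states that, for stationary traffic, the cost converges to its global minimum. In this paper, we give a short, self-contained proof of that theorem under the assumptions used in the original proof. The initial routing is loop-free and has finite cost. The cost is convex and twice continuously differentiable, has positive partial derivatives, and tends to infinity at the resource boundary. The argument rests on one flow identity and one coupling of packet routes. Applying the identity to a fictitious unit demand at every node treats loaded nodes, idle nodes and blocking together, so the original case analysis and its abstract convergence theorem are not needed. For $n$ nodes and a bound $M$ on the second derivatives, the proof covers every positive scale factor up to $[4Mn^5]^{-1}$, including the original $[Mn^8]^{-1}$.

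**Index Terms**

Wireless Data Networks, Routing Optimization, Distributed Algorithms, Convergence, Coupling

## I. Introduction

In a wireless data network, the cost of carrying traffic depends both on the routes and on how the nodes divide power, frequency and time among their links. Zhang, Kurose, Liu and Towsley [2] studied *node-based* networks, in which each node can optimize its own resources once the link flows are known. What remains is a routing problem with a convex cost that couples the links. They solve it with Gallager's algorithm [1], in which every node repeatedly shifts traffic toward its cheapest permitted neighbor. Their main result [2, Theorem 6.3] is that the cost converges to the minimum.

Earlier analyses of this algorithm fall into two groups. The first treats the original update. Gallager [1] proved convergence for sums of link costs, and [2] adapts his proof to coupled costs. The second treats updates scaled by second derivatives, introduced by Bertsekas, Gafni and Gallager [3] and developed for wireless networks by Xi and Yeh [4]. Later work such as [5] refers to [4] for its convergence proof. The proofs closest to ours are those of [1] and [2], and we know of no shorter earlier proof of the theorem.

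Those proofs are long for two reasons. First, the size of an update depends on the traffic before the update, while its benefit depends on the traffic after it. Second, a node without traffic does not affect the cost. The cost can therefore stall at a nonoptimal value while idle nodes correct their tables, and the update map is discontinuous. In [2] these difficulties take seven lemmas, including a three-case study of up to $n$ consecutive iterations near each nonoptimal routing.

We handle each difficulty with one observation. For the first, we send a packet through the old and the new tables with shared random choices. The traffic that reaches a node before the two routes separate is at most the smaller of the old and new traffic there, and descent follows from a single use of Cauchy's inequality. For the second, we also evaluate the tables on a fictitious demand of one unit between every pair of nodes. No node is idle under this demand, so every improvement of a table is counted. The fictitious demand appears only in the analysis, and the algorithm is unchanged.

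Several ingredients are borrowed. The proof of loop freedom is Gallager's. The flow identity, Lemma 7.1, is the computation behind the optimality conditions of [1] and [2]. For Markov decision processes it is known as the performance difference lemma of Kakade and Langford [6]. The coupling is the standard maximal coupling, of the kind used to compare policies in [7], and its unseparated traffic is the auxiliary quantity $t^*$ of [2, (D12)]. The fictitious demand is related to the restart distribution of [6] and to the monotonicity of Howard's policy iteration [8], a form of which appears in [2, (D40)]. Our contribution is to combine these into a direct proof. No result from these papers is assumed.

Section II gives the model and the assumptions, and Section III describes the algorithm. Section IV states the convergence theorem and compares the two proofs. Section V concludes. The proofs are in Appendices A and B.

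## II. Network Model and Assumptions

### A. Routing Variables and Flows

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes. An *input* $b$ specifies a rate $b_i(j)\ge0$ of traffic from $i$ to $j$ for each $i\ne j$. The actual input is fixed and is denoted by $r$.

*Definition:* A *routing* $\phi$ assigns to each destination $j$ and each node $i\neq j$ a probability vector $(\phi_{ik}(j))_k$ on the links $(i,k)\in E$. We set $\phi_{jk}(j)=0$. A link is *used* for $j$ if $\phi_{ik}(j)>0$, and every node is required to have a path of used links to $j$. The routing is *loop-free* if, for each $j$, the used links contain no directed cycle.

A packet for $j$ at node $i$ moves to $k$ with probability $\phi_{ik}(j)$. This is a finite absorbing Markov chain, so under input $b$ the rate $t_i^{\phi,b}(j)$ at which such packets visit $i\neq j$ is finite. These rates and the link flows $f(\phi,b)$ satisfy

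$$t_k^{\phi,b}(j)=b_k(j)+\sum_{i\ne j} t_i^{\phi,b}(j)\,\phi_{ik}(j),\qquad k\ne j,\tag{1}$$

$$f_{ik}(\phi,b)=\sum_{j\ne i} t_i^{\phi,b}(j)\,\phi_{ik}(j).\tag{2}$$

For $b=r$ we write simply $t_i(j)$ and $f$. Fix $R>0$ with $R\ge\sum_{i,j}r_i(j)$. Under a loop-free routing, a packet crosses fewer than $n$ links and visits no node twice, so $t_i(j)\le R$.

### B. Network Cost

Let $A(f)$ be the network cost of the flows $f$ after each node has optimized its resources. This is the function $A^f$ of [2], and minimizing it over routings solves the joint problem posed there.

The feasible flows form a compact convex subset $F$ of the nonnegative orthant, bounded by the coordinate planes and a resource boundary $F_\infty$. Thus $\Omega=F\setminus F_\infty$ is convex and is open relative to the orthant. We assume the following.

1) $A$ is convex and twice continuously differentiable on $\Omega$.
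2) $A$ is increasing, in the sense that $\partial A/\partial f_{ik}>0$ on $\Omega$ for every link.
3) $A(f)\to\infty$ as $f$ approaches any point of $F_\infty$.

These are the assumptions under which [2] proves its theorem. Continuous second derivatives are used in its Lemma 12.4, and positive first derivatives in its (D38)–(D39). We return to assumption 2) in Section IV-C.

Fix a number $A_0$ for which $S=\{f\in\Omega: A(f)\le A_0\}$ is nonempty. By 1) and 3), $S$ is convex and compact. Define

$$M=\max_{e,e'\in E}\ \max_{f\in S}\frac{\partial^2A(f)}{\partial f_e\,\partial f_{e'}},\qquad c=\min_{e\in E}\ \min_{f\in S}\frac{\partial A(f)}{\partial f_e}>0 .$$

The Hessian is positive semidefinite, so on $S$ all its entries are at most $M$ in absolute value. Integrating along a segment gives

$$\|\nabla A(x)-\nabla A(y)\|_\infty\le M\|x-y\|_1,\qquad x,y\in S.\tag{3}$$

## III. The Distributed Routing Algorithm

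We recall the update $\phi'=\Gamma(\phi)$ of [1] and [2], with scale factor $\eta>0$. Let $\phi$ be loop-free with $f\in\Omega$. From now on we omit the argument $j$. Sums over $j,i,k$ range over destinations $j$, nodes $i\ne j$ and links $(i,k)\in E$.

### A. Marginal Costs and Blocking

Put $w=\nabla A(f)$. For each destination $j$, the nodes compute, working upstream from $j$,

$$v_j=0,\qquad q_{ik}=w_{ik}+v_k,\qquad v_i=\sum_k\phi_{ik}q_{ik}.\tag{4}$$

In [2], $v_i$ is written $\partial A^\phi/\partial r_i(j)$. We need only the recursion (4).

Call a link $(i,k)$ *blocking* if

$$\phi_{ik}>0,\qquad v_i\le v_k,\qquad t_i\phi_{ik}\ge\eta\,(q_{ik}-v_i).\tag{5}$$

This is rule (42) of [2], in the form (D36)–(D37) used in its proof. A node is *blocked* if some path of used links from it to $j$ contains a blocking link. Let $B_i$ be the set of blocked nodes $k$ with $\phi_{ik}=0$.

### B. The Routing Update

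Each node $i\neq j$ chooses an outgoing neighbor $k_i\notin B_i$ with the smallest $q_{ik}$, breaking ties arbitrarily. For $k\in B_i$ it sets $a_{ik}=\Delta_{ik}=0$. For its other outgoing neighbors it sets

$$a_{ik}=q_{ik}-q_{ik_i}\ge0,\qquad \Delta_{ik}=\min\{\phi_{ik},\ \eta a_{ik}/t_i\}.\tag{6}$$

When $t_i=0$, the quotient is $+\infty$ if $a_{ik}>0$, and may be given any value in $[0,\infty]$ if $a_{ik}=0$. The new table is

$$\phi'_{ik}=\phi_{ik}-\Delta_{ik}\quad(k\ne k_i),\qquad \phi'_{ik_i}=\phi_{ik_i}+\sum_{k\ne k_i}\Delta_{ik}.\tag{7}$$

We record three immediate consequences. By (6),

$$t_i\Delta_{ik}\le\eta a_{ik},\quad\text{with equality whenever }\Delta_{ik}<\phi_{ik}.\tag{8}$$

Since $\phi_{ik}=\phi'_{ik}=0$ for $k\in B_i$, equations (4), (6) and (7) give

$$\sum_k\phi_{ik}a_{ik}=v_i-q_{ik_i},\qquad \sum_k\Delta_{ik}a_{ik}=v_i-\sum_k\phi'_{ik}q_{ik}.\tag{9}$$

In particular $q_{ik_i}\le v_i$, and hence

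$$a_{ik}\ge q_{ik}-v_i\ge w_{ik}>0\qquad\text{if }k\notin B_i\text{ and }v_i\le v_k.\tag{10}$$

The purpose of blocking is the following property, due to Gallager [1].

**Theorem 3.1:** Under assumption 2), if $\phi$ is a loop-free routing with $f\in\Omega$, then $\Gamma(\phi)$ is a loop-free routing.

*Proof:* Given in Appendix A. ∎

## IV. Convergence to the Optimal Cost

### A. The Convergence Theorem

**Theorem 4.1:** Assume 1)–3). Let $\phi^0$ be a loop-free routing whose cost is at most $A_0$, and let $\eta>0$ satisfy $4Mn^5\eta\le1$. Then the iterates $\phi^{m+1}=\Gamma(\phi^m)$ are well defined and loop-free, their flows $f^m$ lie in $S$, the costs $A(f^m)$ are nonincreasing, and

$$\lim_{m\to\infty}A(f^m)=\min_\psi A(f(\psi,r)).\tag{11}$$

The minimum is over all routings $\psi$ with $f(\psi,r)\in\Omega$, with or without loops.

*Proof:* Given in Appendix B. ∎

Since $n^8\ge4n^5$ for $n\ge2$, the value $\eta=[Mn^8]^{-1}$ is allowed. Theorem 4.1 therefore contains Theorem 6.3 of [2]. A loop-free start is required there as well: the protocol that evaluates (4) deadlocks otherwise, and the proof in [2] is carried out on loop-free routings.

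### B. Comparison with the Earlier Proof

Table I shows what takes the place of each part of the argument in [2]. Our proof compares only consecutive iterates, and it uses no continuity property of $\Gamma$.

| Task | Proof in [2] | Present proof |
|---|---|---|
| First-order change and optimality test | Theorems 6.1 and 6.2, Lemma 12.1 | One identity (Lemma 7.1) |
| Descent | Lemmas 12.2–12.5 | One coupling (Lemma 7.2) |
| Idle nodes, blocking and passage to the limit | Lemma 12.6 (three cases) and Lemma 12.7 (quoted from [1]) | The same identity for the unit input, giving (B5) |

TABLE I. Correspondence between the two proofs

### C. An Example with a Vanishing Marginal Cost

With rule (5), assumption 2) cannot be weakened to strict monotonicity. Take the links $(1,2)$, $(2,3)$, $(1,3)$, $(3,1)$, the single demand $r_1(3)=1$, and $A(f)=\sum_e f_e^2/(2-f_e)$ on $[0,2)^E$. Start with $\phi_{13}(3)=\phi_{23}(3)=1$.

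For destination 3 we have $w_{23}=v_2=v_3=0$, so link $(2,3)$ satisfies (5). Hence $2\in B_1$, and the routing to node 3 never changes. The cost stays at $1$, although an even split between the two paths costs $1/2$.

## V. Conclusion

We have given a short proof of the convergence theorem of [2], under the assumptions of the original proof and for a wider range of scale factors. A coupling shows that the cost decreases and that successive flows become close. A fictitious unit demand then shows that, along a subsequence, the routing tables become optimal at all nodes, whether or not they carry traffic.

## VI. Appendix A

This appendix gives Gallager's argument for Theorem 3.1.

*Proof:* By (6) and (7), the rows of $\phi'$ are probability vectors. Suppose that, for some destination $j$, the links used by $\phi'$ contain a cycle. Every link $(i,k)$ of the cycle has $k\notin B_i$.

The values $v$ cannot decrease strictly all the way around, so some link $(i,k)$ of the cycle has $v_i\le v_k$. By (10), $a_{ik}>0$. Thus $k\ne k_i$ and $\phi_{ik}-\Delta_{ik}=\phi'_{ik}>0$. Now (8) and (10) give

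$$t_i\phi_{ik}\ge t_i\Delta_{ik}=\eta a_{ik}\ge\eta\,(q_{ik}-v_i).$$

So $(i,k)$ is blocking, and $i$ is blocked.

Let $l$ precede $i$ on the cycle. Since $i$ is blocked and $i\notin B_l$, we have $\phi_{li}>0$, and so $l$ is blocked too. Continuing backward shows that $\phi$ uses every link of the cycle, a contradiction.

Hence $\phi'$ has no cycle. Following its used links from any node must then end at $j$, so $\phi'$ is a loop-free routing. ∎

## VII. Appendix B

The proof of Theorem 4.1 uses two lemmas. The first compares two routings at fixed link prices, and the second shows that an update lowers the cost. In both, $\phi$ is loop-free with $f\in S$, and $\phi'=\Gamma(\phi)$. The quantities $w,v,q,a,\Delta$ are always those that the algorithm computes from $\phi$ and the actual input $r$.

**Lemma 7.1:** For every routing $\psi$ and every input $b$,

$$\langle w,\ f(\psi,b)-f(\phi,b)\rangle=\sum_{j,i}t_i^{\psi,b}\Big(\sum_k\psi_{ik}q_{ik}-v_i\Big).\tag{B1}$$

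In particular,

$$\langle w,\ f(\phi',b)-f(\phi,b)\rangle=-\sum_{j,i,k}t_i^{\phi',b}\,\Delta_{ik}a_{ik}.\tag{B2}$$

*Proof:* For each $j$, equation (1) and $v_j=0$ give

$$\sum_{i,k}t_i^{\psi,b}\psi_{ik}v_k=\sum_{k\ne j}\big(t_k^{\psi,b}-b_k\big)v_k .$$

Since $q_{ik}=w_{ik}+v_k$, the right side of (B1) therefore equals $\langle w,f(\psi,b)\rangle-\sum_{j,i}b_iv_i$. For $\psi=\phi$ it vanishes by (4), so $\sum_{j,i}b_iv_i=\langle w,f(\phi,b)\rangle$. This proves (B1). Taking $\psi=\phi'$ and using (9) gives (B2). ∎

**Lemma 7.2:** If $4Mn^5\eta\le1$, then $f'=f(\phi',r)$ lies in $S$, and

$$A(f')\le A(f)-\frac{\|f'-f\|_1^2}{8n^5\eta}.\tag{B3}$$

*Proof:* Write $t'=t^{\phi',r}$, $d=f'-f$ and $\gamma=\sum_{j,i,k}t'_i\Delta_{ik}a_{ik}\ge0$. By (B2), $\langle w,d\rangle=-\gamma$.

Send two copies of each packet, one routed by $\phi$ and the other by $\phi'$. While they are together at node $i$, both take link $(i,k)$ with probability $\min\{\phi_{ik},\phi'_{ik}\}$. With the remaining probability, which is at most $\sum_k\Delta_{ik}$, they separate. In that event they choose their next links in proportion to $(\phi_{ik}-\phi'_{ik})^+$ and $(\phi'_{ik}-\phi_{ik})^+$ respectively, and from then on they follow their own tables independently.

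Each copy, viewed alone, obeys its own routing. Hence the rate of pairs that reach $i$ without having separated is at most $\min\{t_i,t'_i\}\le\sqrt{t_it'_i}$. A pair that never separates contributes nothing to $d$. A pair that separates crosses fewer than $2n$ links in total, because both routings are loop-free by Theorem 3.1. Thus

$$\|d\|_1\le2n\sum_{j,i,k}\sqrt{t_it'_i}\;\Delta_{ik}.$$

The sum has at most $n^3$ terms, so Cauchy's inequality and (8) give

$$\|d\|_1^2\le4n^5\sum_{j,i,k}t_it'_i\Delta_{ik}^2\le4n^5\eta\,\gamma.\tag{B4}$$

If $\gamma=0$, then $d=0$ and we are done. Suppose $\gamma>0$, and put $h(\lambda)=A(f+\lambda d)$. Since $S$ is compact and convex, the $\lambda\in[0,1]$ with $f+\lambda d\in S$ form an interval $[0,\bar\lambda]$. On this interval, (3) and (B4) give

$$h'(\lambda)\le-\gamma+\lambda M\|d\|_1^2\le-(1-\lambda)\gamma .$$

If $\bar\lambda<1$, then $h'(\bar\lambda)<0$. The segment from $f$ to $f'$ lies in the orthant, in which $\Omega$ is open, so slightly larger values of $\lambda$ would also give points of $S$. Hence $\bar\lambda=1$ and $f'\in S$. Integrating over $[0,1]$ gives $A(f')\le A(f)-\gamma/2$, and (B3) follows from (B4). ∎

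*Proof of Theorem 4.1:* By Theorem 3.1, Lemma 7.2 and induction, every $\phi^m$ is loop-free, $f^m\in S$, and $A(f^m)$ is nonincreasing. Since $A$ is bounded below on $S$, the costs have a finite limit $A_\infty$. By (B3), $\|f^{m+1}-f^m\|_1\to0$. Below, a superscript $m$ marks quantities computed at $\phi^m$.

*Step 1: the unit input.* Let $\mathbf 1$ be the input with all rates equal to one, and put

$$y^m=f(\phi^m,\mathbf 1),\qquad U^m=\langle w^m,y^m\rangle\ge0,\qquad g^m=\sum_{j,i,k}\Delta^m_{ik}a^m_{ik}\ge0 .$$

Loop freedom gives $\|y^m\|_1\le n^3$. Under the input $\mathbf 1$, every node traffic in (1) is at least one. So (B2) with $b=\mathbf 1$, together with (3), gives

$$\begin{aligned}U^{m+1}-U^m&=\langle w^m,\,y^{m+1}-y^m\rangle+\langle w^{m+1}-w^m,\,y^{m+1}\rangle\\&\le-g^m+Mn^3\|f^{m+1}-f^m\|_1 .\end{aligned}\tag{B5}$$

The last term tends to zero. If $\liminf g^m$ were positive, $U^m$ would tend to $-\infty$. Hence $g^m\to0$ along a subsequence, to which we now restrict $m$.

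*Step 2: the tables become optimal.* By (8), for each $j,i,k$ we have

$$\phi^m_{ik}a^m_{ik}=\Delta^m_{ik}a^m_{ik}\le g^m\qquad\text{or}\qquad \eta\,(a^m_{ik})^2=t^m_i\Delta^m_{ik}a^m_{ik}\le Rg^m .$$

Since $\phi^m_{ik}\le1$, it follows that

$$\epsilon^m:=\sum_{j,i,k}\phi^m_{ik}a^m_{ik}\to0 .$$

By (5) and (10), a blocking link would have $a^m_{ik}\ge c$ and $R\phi^m_{ik}\ge\eta c$, which forces $\epsilon^m\ge\eta c^2/R$. So for large $m$ no node is blocked, and $k_i$ minimizes $q^m_{ik}$ over all outgoing neighbors of $i$. The first identity in (9) then gives

$$q^m_{ik}\ge v^m_i-\epsilon^m\qquad\text{for all }j,\ i\ne j,\ (i,k)\in E.\tag{B6}$$

*Step 3: the limit is the minimum.* Let $\psi$ be any routing with $f(\psi,r)\in\Omega$. Convexity, (B1) and (B6) give

$$A(f(\psi,r))-A(f^m)\ \ge\ \langle w^m,\,f(\psi,r)-f^m\rangle\ \ge\ -\epsilon^m\sum_{j,i}t_i^{\psi,r}.$$

The last sum is finite and does not depend on $m$. Therefore $A(f(\psi,r))\ge A_\infty$.

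It remains to see that $A_\infty$ is attained. Let $\phi^\infty$ be a limit point of the bounded sequence $\phi^m$. It is a loop-free routing, since any cycle that it used would also be used by nearby iterates. On loop-free routings $f(\phi,r)$ is a polynomial in $\phi$, namely a sum over simple paths. Hence $f(\phi^\infty,r)\in S$, and its cost is $A_\infty$. This proves (11). ∎
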